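# The Price of Unawareness in Relaxed Fair Regression: Trading Disparate Impact for Disparate Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensitive attribute is observed at inference time, the cost of demographic parity in regression has a closed form. When it is not, the optimal relaxed predictor is known for two groups, with a surrogate in place of the Wasserstein disparity. We treat the true disparity, for any number of groups. We first show that the three-way trade-off between accuracy, disparate impact and disparate treatment is generated by a single curve of exactly fair predictors. Our main theorem compares the two ends of this curve. Unawareness multiplies the cost of exact parity by at most $C/\delta^2$, where $C$ is universal and $\delta$ measures how well the features reveal the groups in subpopulations selected by their score. No regularity of the distribution is needed. Conversely, for linearly independent groups, some score loses a factor of order $1/\delta$, and both exponents are optimal. Finally, we find the sharp constant relating the surrogate to the true disparity under a margin condition, and show that optimizing the surrogate can be arbitrarily wasteful without one.

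## 1 Introduction

A predictor can discriminate in two ways. It has *disparate impact* if the distribution of its outputs differs between sensitive groups, and Demographic Parity (DP) is the requirement that it does not. It has *disparate treatment* if it uses the sensitive attribute as an input. The *aware* setting allows such treatment and the *unaware* setting forbids it. Lipton et al. [10] showed that, in classification, removing impact without treatment can be costly.

For regression, the aware problem is solved by formulas on quantile functions. The unaware problem is a transport problem in higher dimension, and two basic questions about it remain. Which predictor is optimal when some disparity is tolerated? And how much more does fairness cost than in the aware setting?

**Related works.** In the aware setting, the cost of exact DP is the value of a Wasserstein barycenter problem [2, 9]. Chzhen and Schreuder [4] solve its relaxation by geodesic interpolation, and Wang et al. [14] treat pairwise constraints.

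In the unaware setting with two groups, Divol and Gaucher [5] characterize the exactly fair optimum, using a Jordan decomposition introduced in [3]. Our starting point is the work of Generali Lince et al. [6], whose FAUST method extends this to relaxed fairness. Its Wasserstein penalty compares the two Jordan parts rather than the two group distributions. It is an upper bound on the true disparity, with an additive control on the gap.

Discretized algorithms for several groups are given in [13]. Zhao [16] proves Wasserstein lower bounds on the error of unaware regressors, and Hou and Zhang [7] study the statistical cost of unawareness in classification. We know of no earlier multiplicative upper bound on the unaware cost of exact DP in terms of the aware cost.

**Outline and contributions.**

- **An exchange formula.** In Section 2.2 we penalize both impact and treatment. After a change of parameters, the problem depends on the two penalties through their product. This identifies the optimal unaware predictor under the true Wasserstein penalty.
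- **The price of unawareness.** In Section 2.3 we prove our main result. The worst ratio $\Pi$ between the unaware and aware costs of DP satisfies the Cheeger-type inequality
$$\frac{p_{\min}}{256\,\delta}\le \Pi\le \frac{10^5}{\delta^2}.$$
As a consequence, any full-rank noisy report of the attribute keeps the ratio bounded, uniformly over all score distributions.
- **The Jordan surrogate.** In Section 2.4 we give sharp constants for two groups. We then exhibit a population on which FAUST misses almost all the benefit of relaxation, and show that no reduction to pairs solves the true problem.
- **Implementation.** In Section 3 we approximate the true problem by a linear program.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm of random variables, $|\cdot|_1$ and $|\cdot|_\infty$ for norms on $\mathbb R^K$, and $\mathbf 1$ for the all-ones vector. For finite measures of equal mass, $\mathcal W_2^2$ is the least value of $\int(y-y')^2\,d\pi$ over couplings $\pi$, with no normalization. Quantile functions are left-continuous and are extended to $0$ and $1$ by limits.

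## 2 A single trade-off for aware and unaware fair regression

Let $X$ be the features and $S\in\{1,\dots,K\}$ the sensitive attribute, with $K\ge2$. Set $p_s=\mathbb P(S=s)>0$, $p_{\min}=\min_sp_s$ and $\tau_s=\mathbb P(S=s\mid X)$.

Predictors may be randomized. Let $U$ be a sequence of independent uniform seeds, independent of the data. A *predictor* is a square-integrable function of $X$, $S$ and finitely many seeds. It is *unaware* if it does not depend on $S$, and *fair* if it is stochastically independent of $S$. The orthogonal projection onto unaware predictors is
$$Pg=\mathbb E[g\mid X,U]=\sum_s\tau_s\,g(X,s,U).$$

Fix an unaware predictor $\eta$, called the *score*. If $g$ has law $\nu_s$ in group $s$, its risk, impact and treatment are
$$\mathcal R(g)=\|g-\eta\|^2,\qquad \mathcal I(g)=\min_\nu\sum_sp_s\mathcal W_2^2(\nu_s,\nu),\qquad \mathcal T(g)=\|g-Pg\|^2 .$$
For $\eta=\mathbb E[Y\mid X]$, the quantity $\mathcal R(g)$ is the excess squared risk of every unaware predictor. It is the excess risk of every predictor if also $\eta=\mathbb E[Y\mid X,S]$.

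### 2.1 Existing results

**Fairness under awareness.** Let $F_s$ and $Q_s$ be the c.d.f. and quantile function of $\nu_s$, and let $\bar Q=\sum_sp_sQ_s$. Then
$$\mathcal I(g)=\sum_sp_s\int_0^1(Q_s-\bar Q)^2=\min_{G\text{ fair}}\|g-G\|^2. \tag{1}$$
For atomless laws, the minimum is attained by $G=T_S(g)$, where $T_s=\bar Q\circ F_s$ are the *barycenter maps* of $g$ [2, 9]. Appendix A.1 recalls the general case.

**Relaxed fairness under unawareness.** For two groups $\pm$, set $r_\pm=\tau_\pm/p_\pm$ and $\Delta=r_+-r_-$. Let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $\Delta$. For unaware $f$, define $\mu_\pm^f(B)=\mathbb E[\Delta_\pm 1_{\{f\in B\}}]$. The true disparity and the surrogate of [6] are
$$\mathcal D(f)=\mathcal W_2^2(\nu_+,\nu_-)=\frac{\mathcal I(f)}{p_+p_-},\qquad \mathcal U(f)=\mathcal W_2^2(\mu^f_+,\mu^f_-).$$

Suppose that the laws of $(\eta,\Delta)$ weighted by $\Delta_+$ and by $\Delta_-$ give no mass to the graph of any function of $\Delta$. By [6, Proposition 1], $\mathcal R+\lambda\mathcal U$ is then minimized by the following *FAUST predictor* $f_\lambda$. Couple the two weighted laws optimally for the cost
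$$\frac{(h-h')^2}{1/\lambda+|d|+|d'|}. \tag{2}$$
A matched pair $(h,d),(h',d')$ receives the predictions $h-|d|u$ and $h'+|d'|u$, where $u=(h-h')/(1/\lambda+|d|+|d'|)$. Individuals with $\Delta=0$ keep their score. Since seeds can be appended to $X$, this predictor is also optimal among randomized ones.

### 2.2 Impact and treatment: an exchange formula

For $\kappa\in(0,\infty]$ and $\beta\in[0,\infty]$, consider
$$V(\kappa,\beta)=\inf_g\ \mathcal R(g)+\kappa\,\mathcal I(g)+\beta\,\mathcal T(g), \tag{3}$$
where an infinite weight is a hard constraint. The aware setting is $\beta=0$ and the unaware setting is $\beta=\infty$. Mixing predictors with a fresh seed shows that the attainable upper bounds on $(\mathcal R,\mathcal I,\mathcal T)$ form a convex set. Hence $V$ determines the closure of this set.

Define the *cost curve*
$$\Phi(t)=\inf_{G\text{ fair}}\ \mathcal R(G)+\frac t{1-t}\,\mathcal T(G),\qquad t\in[0,1]. \tag{4}$$
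It is nondecreasing. Its endpoints are the aware cost of exact DP, $\Phi(0)=\mathcal I(\eta)$, and the unaware cost, $\Phi(1)$.

**Theorem 1 (Exchange formula).** *Let $a=\kappa/(1+\kappa)$ and $b=\beta/(1+\beta)$, with value $1$ at infinity. Then*
$$V(\kappa,\beta)=a\,\Phi(ab).$$
*If $ab<1$, the minimizers of (3) are exactly the predictors*
$$g=(1-a)\,\eta+a\,PG+\frac{a(1-b)}{1-ab}\,(G-PG), \tag{5}$$
*where $G$ minimizes (4) at $t=ab$.*

Writing $G_t$ for a minimizer of (4), we obtain the following special cases.

| Setting | Parameters | Optimal predictor |
|---|---|---|
| Aware, exact [2, 9] | $a=1,\ b=0$ | $G_0$ |
| Aware, relaxed [4] | $a<1,\ b=0$ | $(1-a)\eta+aG_0$ |
| Exact DP, penalized treatment | $a=1,\ b<1$ | $G_b$ |
| Unaware, relaxed | $a<1,\ b=1$ | $(1-a)\eta+aPG_a$ |

The last two rows show that tolerating impact while forbidding treatment is the same problem as tolerating treatment while forbidding impact. The next result solves that problem.

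**Proposition 1 (Optimal unaware predictor).** *Let $\eta$ take values in a compact interval $J$, and let $0<\kappa<\infty$. Let $\mathcal A$ be the set of continuous $\varphi:J\to\mathbb R^K$ with $\sum_sp_s\varphi_s(y_s)\le\sum_sp_s(y_s-z)^2$ for all $y_1,\dots,y_K,z\in J$.*

*(i) The infimum $V(\kappa,\infty)$ is attained, and*
$$V(\kappa,\infty)=\max_{\varphi\in\mathcal A}\ \mathbb E\Big[\min_{y\in J}\big\{(\eta-y)^2+\kappa\,\tau\cdot\varphi(y)\big\}\Big].$$
*For any maximizer $\varphi$, every optimal predictor almost surely attains the inner minimum. If the law of $\eta$ given $\tau$ is almost surely atomless, the optimal predictor is unique and is a function of $(\eta,\tau)$.*

*(ii) Let $f$ be optimal and let $T_s$ be the barycenter maps of $f$. Then*
$$f=(1-a)\,\eta+a\sum_s\tau_s\,T_s(f), \tag{6}$$
*and $T_S(f)$ minimizes (4) at $t=a$.*

Part (i) follows a standard duality argument. Part (ii) should be compared with the soft plug-in rule $\sum_s\tau_sT_s(\eta)$, which fails in the experiments of [6]. The optimum does average aware maps over the posterior, but these maps are fitted to, and evaluated at, the final prediction.

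### 2.3 New results on the price of unawareness

By Theorem 1, unawareness multiplies the optimal penalized risk by exactly $\Phi(a)/\Phi(0)$. This ratio is governed by the following quantity.

**Definition 1 (Identifiability constant).** For a function $Z$ of $(X,U)$, let
$$\delta(Z)=\inf_{\omega,\xi}\ \big|\mathbb E[\omega\tau]-p\big|_1+\mathbb E\big[\omega\,|\tau\cdot\xi|\big].$$
The infimum is over bounded weights $\omega=\omega(Z)\ge0$ with $\mathbb E\omega=1$, and over contrasts $\xi\in\mathbb R^K$ with $p\cdot\xi=0$ and $|\xi|_\infty=1$.

Taking $\omega=1$ gives $\delta(Z)\le1$. The constant is small when $Z$ can select a subpopulation that has nearly the right group proportions and whose features say almost nothing about some contrast. For two groups,
$$\delta(Z)\ge\operatorname{ess\,inf}\ \mathbb E\big[|\tau_+-p_+|\ \big|\ Z\big].$$
In particular, $\delta>0$ allows the posterior to equal the prior for many individuals.

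For a function $Z$ of $X$, let $\Pi(Z)$ be the supremum of $\Phi(1)/\Phi(0)$ over all unfair scores that are functions of $(Z,U)$.

**Theorem 2 (Price of unawareness).**

*(i) For every distribution, every score $\eta$ and every $t\in[0,1]$,*
$$\big(1-t+\delta(\eta)^2\big)\,\Phi(t)\le 10^5\,\Phi(0).$$
*In particular, if $\delta(\eta)>0$, then $\mathcal I(\eta)\le\Phi(1)\le10^5\,\mathcal I(\eta)/\delta(\eta)^2$.*

*(ii) Let $Z$ be a function of $X$ whose $K$ group-conditional laws are linearly independent. Then*
$$\frac{p_{\min}}{256\,\delta(Z)}\le\Pi(Z)\le\frac{10^5}{\delta(Z)^2}.$$
*Thus $\Pi(Z)$ is finite if and only if $\delta(Z)>0$.*

The quantile formula (1) therefore determines the unaware cost up to a factor that depends only on $\delta$. The score need not be bounded or have a density. Since it is arbitrary, part (i) is also a repair guarantee: an unaware predictor $f$ with $\mathcal I(f)=\varepsilon^2$ lies within $O(\varepsilon/\delta(f))$ in $L^2$ of an *exactly* fair unaware predictor.

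The proof starts from a dual potential for the unaware problem, which can be very irregular. Identifiability forces it to vary slowly at a local scale set by its own slack. Interpolating at that scale gives a potential that can be tested against the aware solution.

**Proposition 2 (Sharpness).** *Consider two groups of equal size.*

*(i) For each $d\in(0,1]$ there is a population with $\delta(X)=d$, and a family of scores with $\delta(\eta)=d$, along which*
$$\liminf\frac{\Phi(t)}{\Phi(0)}\ge\frac1{1-t+td^2}\quad\text{for every }t\in[0,1].$$

*(ii) There are populations with arbitrarily small $\delta(X)>0$ and $\Pi(X)\le24/\delta(X)$.*

So Theorem 2(i) has the right order along the whole curve, and neither exponent in Theorem 2(ii) can be improved.

Noisy attributes are proposed in [6] as a bridge between awareness and unawareness. They yield a guarantee that holds for every score distribution.

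**Corollary 1 (Noisy attributes).** *Suppose that $X$ contains a finitely valued report $\hat S$ that is independent of $\eta$ given $S$. Let $M_s$ be its law in group $s$, and suppose that $\sigma=\min_{|x|_1=1}|\sum_sx_sM_s|_1$ is positive. Then*
$$\Phi(1)\le\frac{10^5}{(\sigma p_{\min})^2}\,\Phi(0).$$

For example, it suffices that each individual discloses $S$ with a fixed positive probability, independently of everything else.

### 2.4 Pairs versus chains: what the surrogate misses

The surrogate $\mathcal U$ discards the mass that the two groups share. The true disparity can use that mass to replace one long displacement by a chain of short ones. When every individual is somewhat identifiable, the gain is limited.

**Proposition 3 (Sharp constants for two groups).**

*(i) Let $\rho\in(0,1)$ and suppose that $\min(r_+,r_-)\le\rho^2\max(r_+,r_-)$ almost surely. Then every unaware $f$ satisfies*
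$$\mathcal D(f)\le\mathcal U(f)\le\frac{1+\rho}{1-\rho}\,\mathcal D(f).$$

*(ii) Let $q\in(0,1/2)$. If $p_+=p_-$ and $\min(\tau_+,\tau_-)\le q$ almost surely, then every score satisfies*
$$\Phi(1)\le\frac{\Phi(0)}{1-2\sqrt{q(1-q)}}.$$

*Both upper constants are optimal.*

Under the condition in (i), FAUST minimizes the true objective $\mathcal R+\lambda\mathcal D$ within a factor $(1+\rho)/(1-\rho)$. Without such a condition, it can fail for every choice of $\lambda$.

**Proposition 4 (Failure of the surrogate).** *For every $\varepsilon\in(0,1)$ there is a two-group population with a bounded unfair score, satisfying the assumption of [6], such that:*

- *some deterministic unaware $f$ has $\mathcal D(f)\le\varepsilon\,\mathcal D(\eta)$ and $\mathcal R(f)\le\varepsilon\,\Phi(1)$;*
- *every FAUST predictor with $\mathcal D(f_\lambda)\le(1-\varepsilon)\mathcal D(\eta)$ has $\mathcal R(f_\lambda)\ge(1-\varepsilon)\Phi(1)$.*

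FAUST first repairs the individuals whose group is easiest to guess, and they need not be the ones who cause the disparity. A different pairwise cost would not solve the true problem either.

**Proposition 5 (No finite matching).** *Let $\eta$ be bounded and unfair, let $0<\kappa<\infty$, and suppose that all $\tau_s$ are almost surely positive. Then no minimizer of $V(\kappa,\infty)$ takes only finitely many values.*

This applies even when $X$ takes two values. On a finite feature space, a rule that matches individuals in tuples of bounded size and computes predictions from the tuple has a finite range. No such rule is optimal.

## 3 Algorithmic implementation

Consider a population that is uniform on $n$ points $(\eta_i,\tau_i)$, so that $p=\frac1n\sum_i\tau_i$. Let $y_1,\dots,y_L$ be a grid of mesh $h$ whose range contains the scores. Minimize
$$\sum_{i,l}\gamma_{il}(\eta_i-y_l)^2+\kappa\sum_{s,l,k}\pi^s_{lk}(y_l-y_k)^2$$
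over $\gamma,\pi,\nu\ge0$, subject to
$$\sum_l\gamma_{il}=\frac1n,\qquad \sum_k\pi^s_{lk}=\sum_i\tau_{is}\gamma_{il},\qquad \sum_l\pi^s_{lk}=p_s\nu_k .$$
Individual $i$ then receives $y_l$ with probability $n\gamma_{il}$. Grid programs of this kind appear in [13, 15].

The value of the program lies between $V(\kappa,\infty)$ and $V(\kappa,\infty)+(1+2\kappa)h^2/4$. The lower bound holds because the transport sum is at least the impact of the resulting predictor. For the upper bound, take an optimal $f$ and its fair projection $G$. Round each to its two neighbouring grid points, without bias and with independent fresh seeds. The first stays unaware and the second stays fair. The risk grows by at most $h^2/4$, and $\|f-G\|^2$ by at most $h^2/2$.

## 4 Limitations and perspectives

Our results concern population optima. We give no estimation rates and report no experiments. Comparisons between settings use a common score, so they measure the extra cost of *fairness* and exclude any direct predictive value of $S$. The constant $10^5$ is not optimized. The interpolation in the proof of Theorem 2 uses that predictions are real-valued, and a dimension-free version for vector predictions is left open.

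## A Proofs of theorems and propositions

**Tools for the proofs.** We use the minimax theorem [12] in the following form. If $C$ is compact and convex, $C'$ is convex, and a function on $C\times C'$ is affine and continuous in each variable, then $\min_C\sup_{C'}=\sup_{C'}\min_C$.

When $\eta$ takes values in a compact interval $J$, let $\Gamma$ be the set of laws of triples $(\eta,\tau,f)$ with $f\in J$ and with the given law of $(\eta,\tau)$. This set is convex and weakly compact. Each of its elements is realized by an unaware predictor, using a fresh seed. For unaware $f$ and bounded measurable $\varphi:\mathbb R\to\mathbb R^K$,
$$\mathbb E[\tau\cdot\varphi(f)]=\mathbb E[\varphi_S(f)]=\sum_sp_s\int\varphi_s\,d\nu_s. \tag{7}$$

### A.1 Proof of Theorem 1

We first recall why (1) holds with atoms. If $G$ is fair with quantile function $Q$, then
$$\|g-G\|^2\ge\sum_sp_s\int(Q_s-Q)^2\ge\sum_sp_s\int(Q_s-\bar Q)^2 .$$
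Take fresh seeds $V_1,\dots,V_K$ and set
$$\mathrm{rk}_s=F_s(g-)+V_s\big(F_s(g)-F_s(g-)\big).$$
Given $S=s$, this rank is uniform and $g=Q_s(\mathrm{rk}_s)$. So $G=\bar Q(\mathrm{rk}_S)$ is fair and attains the bound.

Let $\kappa$ and $\beta$ be finite. By (1), problem (3) is a joint minimization over $g$ and a fair $G$. Write $g^\perp=g-Pg$ and $G^\perp=G-PG$. Since $P\eta=\eta$, the objective splits as
$$\Big(\|Pg-\eta\|^2+\kappa\|Pg-PG\|^2\Big)+\Big((1+\beta)\|g^\perp\|^2+\kappa\|g^\perp-G^\perp\|^2\Big).$$
For fixed $G$, the unique minimizer is
$$Pg=(1-a)\eta+aPG,\qquad g^\perp=\frac{\kappa}{1+\kappa+\beta}\,G^\perp=\frac{a(1-b)}{1-ab}\,G^\perp .$$
The resulting value is
$$a\|PG-\eta\|^2+\frac{a}{1-ab}\|G^\perp\|^2=a\Big(\mathcal R(G)+\frac{ab}{1-ab}\mathcal T(G)\Big).$$
Minimizing over $G$ gives the formula for $V$. The minimum in (1) is attained, so $g$ is optimal exactly when it belongs to a jointly optimal pair. This proves (5).

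If $\beta=\infty$ and $\kappa<\infty$, the same computation applies with $g^\perp=0$. If $\kappa=\infty$, the claim is the definition of $\Phi$. ∎

### A.2 Proofs of Propositions 1 and 5

**Proposition 1(i).** Clipping a predictor to $J$ does not increase its impact, by (1). It strictly decreases the risk unless the predictor already lies in $J$. We may therefore optimize over $\Gamma$.

The impact is the least expectation of $\min_z\sum_sp_s(y_s-z)^2$ over couplings of $\nu_1,\dots,\nu_K$ [1]. For a continuous cost on a product of compact metric spaces, this minimum equals the supremum of $\sum_s\int u_s\,d\nu_s$ over continuous $u_s$ whose sum is below the cost [8]. By (7),
$$\mathcal I(f)=\sup_{\varphi\in\mathcal A}\mathbb E[\tau\cdot\varphi(f)].$$

We restrict this supremum to a compact set. Replace each $\varphi_s$ in turn by the largest function allowed by the constraint. This increases $\varphi$ and makes each coordinate $2|J|$-Lipschitz. Adding a constant vector orthogonal to $p$ changes neither the constraint nor the objective. So we may assume that all coordinates take the same value $c$ at a fixed point of $J$. The constraint gives $c\le0$. If $c<-2|J|^2$, then $\varphi<0$ and the zero function does better.

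By Arzelà–Ascoli, the supremum can thus be taken over a compact convex subset of $\mathcal A$ that does not depend on $f$. The minimax theorem gives equality of the primal and dual values on this subset, and both are attained. For all $J$-valued unaware $f$ and all $\varphi\in\mathcal A$,
$$\mathcal R(f)+\kappa\mathcal I(f)\ge\mathbb E\big[(\eta-f)^2+\kappa\,\tau\cdot\varphi(f)\big]\ge\mathbb E\min_{y\in J}\big\{(\eta-y)^2+\kappa\,\tau\cdot\varphi(y)\big\}.$$
This proves the formula. At optimal $f$ and $\varphi$ both inequalities are equalities, so $f$ attains the inner minimum.

For fixed $\tau$, the inner minimizers are nondecreasing in $\eta$. They are therefore unique outside a countable set of values of $\eta$. This gives the last claim.

**Proposition 1(ii).** Let $G=\bar Q(\mathrm{rk}_S)$ be the fair projection of $f$ from A.1. The pair $(f,G)$ is jointly optimal. Hence $G$ minimizes (4) at $t=a$, and
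$$f=(1-a)\eta+a\sum_s\tau_s\bar Q(\mathrm{rk}_s).$$
Condition on $X$ and on the seeds used by $f$ and $\eta$. The terms $\tau_s\bar Q(\mathrm{rk}_s)$ are then independent and have a constant sum, so each is constant.

If $y$ is an atom of $\nu_s$, then $\mathbb P(f=y,\ \tau_s>0)>0$. By monotonicity and left-continuity of $\bar Q$,
$$\bar Q\text{ is constant on }(F_s(y-),F_s(y)]\text{ for every atom }y\text{ of }\nu_s. \tag{8}$$
Thus $\bar Q(\mathrm{rk}_s)=T_s(f)$ almost surely, which proves (6) and $G=T_S(f)$. ∎

**Proposition 5.** Suppose that an optimal $f$ takes finitely many values. As all $\tau_s$ are positive, the laws $\nu_s$ have the same atoms. Each $Q_s$ takes these values in increasing order on a partition of $(0,1]$ into intervals.

The function $\bar Q$ is a positive combination of the nondecreasing functions $Q_r$. By (8), every $Q_r$ is therefore constant on each interval of the partition of $Q_s$. This holds for all $r$ and $s$, so the partitions coincide and all $Q_s$ are equal. Then $f$ is fair and $T_s(f)=f$. Equation (6) gives $f=\eta$, although $\eta$ is unfair. ∎

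### A.3 Proof of Theorem 2(i)

Write $\delta=\delta(\eta)$. We will prove
$$\delta^2\,\Phi(1)\le 98000\,\Phi(0). \tag{9}$$
This suffices. Indeed, $\mathcal T(G)\le\mathcal R(G)$ because $\eta$ is unaware, so $(1-t)\Phi(t)\le\Phi(0)$. Adding this to (9) and using $\Phi(t)\le\Phi(1)$ gives the theorem.

Assume $\delta>0$. The numbers $\Phi(0)^{1/2}$ and $\Phi(1)^{1/2}$ are distances from $\eta$ to fixed sets, so they are continuous in $\eta$ for the $L^2$ norm. Replacing $\eta$ by a function of $\eta$ cannot decrease $\delta$. We may therefore assume that $\eta$ takes finitely many values $y_1,\dots,y_N$, each with positive probability. Let $J$ be a compact interval containing them.

**Step 1: duality.** By (7), a $J$-valued unaware $f$ is fair exactly when $\mathbb E[\tau\cdot v(f)]=0$ for all continuous $v:J\to p^\perp$. The minimax theorem on $\Gamma$ gives
$$\Phi(1)=\sup_v\mathbb E\Psi,\qquad \Psi=\min_{z\in J}\big\{(\eta-z)^2+\tau\cdot v(z)\big\}.$$
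Fix $v$ and extend it continuously by constants outside $J$. Then $\Psi\le(\eta-z)^2+\tau\cdot v(z)$ for every real $z$. Define the slack
$$D_z=2(\eta-z)^2+\tau\cdot v(z)-\Psi\ \ge\ (\eta-z)^2 .$$

For a probability vector $w\in\mathbb R^N$, write $\mathbb E_w=\sum_iw_i\,\mathbb E[\,\cdot\mid\eta=y_i]$ and $b_w=\mathbb E_w\tau-p$. Call $w$ *nearly balanced* if $|b_w|_1\le\delta/4$. The law of $\eta$ is one such vector. Set
$$e(z)=\min\{\mathbb E_wD_z:\ w\text{ nearly balanced}\}.$$

**Step 2: a local scale.** Let $w$ be nearly balanced and let $\xi\in p^\perp$. Definition 1 gives $\mathbb E_w|\tau\cdot\xi|\ge\frac{3\delta}4|\xi|_\infty$. Also $|\mathbb E_w\tau\cdot\xi|=|b_w\cdot\xi|\le\frac\delta4|\xi|_\infty$. Therefore
$$\mathbb E_w(\tau\cdot\xi)_+\ge\tfrac\delta4|\xi|_\infty .$$

Apply this to a $w$ attaining $e(z)$ and to $\xi=v(z)-v(z')$. We have
$$\tau\cdot\xi\le\tau\cdot v(z)-\Psi+(\eta-z')^2\le D_z+2(z-z')^2 .$$
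The right side is nonnegative, so
$$|v(z)-v(z')|_\infty\le\frac4\delta\big(e(z)+2(z-z')^2\big). \tag{10}$$
Moreover,
$$D_{z'}-D_z=2(\eta-z')^2-2(\eta-z)^2-\tau\cdot\xi\le2D_z+4(z-z')^2-\tau\cdot\xi .$$
Take $\mathbb E_w$ and bound $|b_w\cdot\xi|$ using (10). This gives
$$e(z')\le4e(z)+6(z-z')^2. \tag{11}$$

Fix $\varepsilon>0$ and define
$$r(z)=\inf_{z'\in\mathbb R}\Big\{\sqrt{e(z')+\varepsilon}+|z-z'|\Big\}.$$
This function is $1$-Lipschitz. By its definition and (11),
$$\varepsilon\le r(z)^2\le e(z)+\varepsilon,\qquad e(z)\le6r(z)^2. \tag{12}$$

**Step 3: local affine majorants.** Fix $z$ and write $r=r(z)$. Every probability vector $w$ satisfies
$$\mathbb E_wD_z+\varepsilon+\frac{4r^2}{\delta}|b_w|_1\ge r^2 .$$
For nearly balanced $w$ this follows from (12). Otherwise the third term alone exceeds $r^2$.

Write that term as the maximum of $b_w\cdot u$ over $|u|_\infty\le4r^2/\delta$. By the minimax theorem, one such $u$ satisfies $\mathbb E_wD_z+\varepsilon+b_w\cdot u\ge r^2$ for all $w$. Set
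$$\ell(z)=v(z)+u-\big(p\cdot u+r^2/2\big)\mathbf 1 .$$
Let $m_i=\mathbb E[\tau\mid\eta=y_i]$ and $\Psi_i=\mathbb E[\Psi\mid\eta=y_i]$. Taking $w$ to be the $i$-th unit vector gives
$$m_i\cdot\ell(z)\ge\Psi_i-\varepsilon+\frac{r(z)^2}2-2(y_i-z)^2. \tag{13}$$
By construction, and since $\delta\le1$,
$$p\cdot\ell(z)=-\frac{r(z)^2}2,\qquad|\ell(z)-v(z)|_\infty\le\frac{9r(z)^2}\delta. \tag{14}$$

**Step 4: interpolation.** We patch these vectors together at scale $r$, in the manner of Whitney's extension theorem. Let $z_0=\min J$, $r_k=r(z_k)$ and $z_{k+1}=z_k+r_k/2$. As $r\ge\sqrt\varepsilon$, finitely many of these steps cover $J$. Let $\psi$ be the piecewise affine function with $\psi(z_k)=\ell(z_k)$.

For $y\in[z_k,z_{k+1}]$, the Lipschitz property gives
$$\frac{r_k}2\le r(y)\le\frac{3r_k}2,\qquad r(y)\le2\min(r_k,r_{k+1}).$$

Suppose $y_i\in[z_k,z_{k+1}]$, and average (13) at the two endpoints with the interpolation weights. The average of $2(y_i-z)^2$ is at most $r_k^2/8$. The average of $r(z)^2/2$ is at least $r_k^2/8$. Hence
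$$m_i\cdot\psi(y_i)\ge\Psi_i-\varepsilon. \tag{15}$$

By (10), (12) and (14),
$$|\ell(z_{k+1})-\ell(z_k)|_\infty\le\Big(26+9+\frac{81}4\Big)\frac{r_k^2}\delta=\frac{221}4\,\frac{r_k^2}{\delta}.$$
Divide by $r_k/2$ and use $r_k\le2r(y)$. With $L=221/\delta$, this and the first part of (14) give
$$|\psi'(y)|_\infty\le L\,r(y)\ \text{ a.e.},\qquad p\cdot\psi(y)\le-\frac{r(y)^2}8. \tag{16}$$

**Step 5: comparison with the aware solution.** Let $G$ be the fair projection of $\eta$ from A.1. It takes values in $J$, and $\|\eta-G\|^2=\Phi(0)$. By (15) and (7),
$$\mathbb E\Psi\le\varepsilon+\mathbb E\psi_S(\eta).$$
Since $G$ is independent of $S$, (16) gives
$$\mathbb E\psi_S(G)=\mathbb E[p\cdot\psi(G)]\le-\tfrac18\mathbb E\,r(G)^2 .$$
Integrating the derivative bound from $G$ to $\eta$ gives
$$\psi_S(\eta)-\psi_S(G)\le L\,r(G)|\eta-G|+\frac L2(\eta-G)^2\le\frac{r(G)^2}8+\Big(2L^2+\frac L2\Big)(\eta-G)^2 .$$
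The terms in $r(G)^2$ cancel in expectation, so
$$\mathbb E\Psi\le\varepsilon+\Big(2L^2+\frac L2\Big)\Phi(0)\le\varepsilon+\frac{98000}{\delta^2}\Phi(0).$$
Let $\varepsilon\to0$ and take the supremum over $v$ to obtain (9). ∎

### A.4 Proofs of Theorem 2(ii) and Corollary 1

**Upper bound.** Let $\eta$ be a function of $(Z,U)$. Averaging a weight $\omega(\eta)$ over the seeds gives a function of $Z$ with the same two expectations in Definition 1. So $\delta(\eta)\ge\delta(Z)$, and part (i) applies.

**Lower bound.** Linear independence provides an unfair score, so $\Pi(Z)\ge1$. We may thus assume $\delta(Z)<p_{\min}/12$. Fix $d\in(\delta(Z),p_{\min}/12)$. Choose $\omega$ and $\xi$ as in Definition 1 such that, with $b=\mathbb E[\omega\tau]-p$,
$$|b|_1+\mathbb E[\omega|\tau\cdot\xi|]\le d .$$
Changing the sign of $\xi$ if needed, we have $\xi_{s_0}=1$ for some $s_0$. Put $j_{s_0}=3d/p_{s_0}$, and $j_s=0$ for $s\ne s_0$. By linear independence, some bounded $u=u(Z)$ satisfies $\mathbb E[u\mid S=s]=j_s$ for all $s$.

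Choose $m>0$ with $m\omega\le1/2$ and $m|u|\le1/4$. Given $Z$, draw
$$\eta=\begin{cases}\text{a uniform point of }[0,1]&\text{with probability }m\omega,\\ 1&\text{with probability }(1-m\omega)/2+mu,\\ 0&\text{with probability }(1-m\omega)/2-mu.\end{cases}$$

*The aware cost.* Let $c_s=\mathbb E[\omega\mid S=s]=1+b_s/p_s$, and let $[\,\cdot\,]$ denote clipping to $[0,1]$. The group quantile functions of $\eta$ are
$$Q_s\big(\tfrac12+mx\big)=\Big[\frac12+\frac{x+j_s}{c_s}\Big].$$
Compare them with $Q(\frac12+mx)=[\frac12+x]$. We have $|j_s|\le1/4$ and $|c_s-1|\le1/2$. So the two functions agree for $|x|\ge1$, and elsewhere differ by at most $2(|j_s|+|c_s-1|)$. Thus
$$\Phi(0)\le8m\sum_s\frac{(p_s|j_s|+|b_s|)^2}{p_s}\le\frac{128\,m\,d^2}{p_{\min}}.$$

*The unaware cost.* Since $\mathbb P(\eta>\frac12\mid X)=\frac12+mu$, we have $\mathbb E[(\tau\cdot\xi)1_{\{\eta>1/2\}}]=3md$. For a fair unaware $f$, the same expectation with $f$ in place of $\eta$ is zero. Split the difference according to whether $\eta\in(0,1)$:
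$$3md\le m\,\mathbb E[\omega|\tau\cdot\xi|]+\mathbb P\big(|f-\eta|\ge\tfrac12\big)\le md+4\mathcal R(f).$$
Hence $\Phi(1)\ge md/2$. In particular $\eta$ is unfair, and $\Phi(1)/\Phi(0)\ge p_{\min}/(256d)$. Let $d\downarrow\delta(Z)$. ∎

**Corollary 1.** Take $\omega=\omega(\eta)$ and $\xi$ as in Definition 1, and let $x=\mathbb E[\omega\tau]$. The report is a function of $X$ and is independent of $\eta$ given $S$. Therefore
$$\mathbb E[\omega|\tau\cdot\xi|]\ge\sum_j\big|\mathbb E[\omega\,\xi_S1_{\{\hat S=j\}}]\big|=\Big|\sum_sx_s\xi_sM_s\Big|_1\ge\sigma\big(p_{\min}-|x-p|_1\big).$$
Since $\sigma\le1$, this gives $\delta(\eta)\ge\sigma p_{\min}$. Apply Theorem 2(i). ∎

### A.5 Proof of Proposition 3

That shared mass can make $\mathcal W_2$ much smaller is familiar from its comparison with weighted $\dot H^{-1}$ norms [11]. The next lemma bounds this effect. Its extremal example is modelled on Hardy's inequality.

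**Lemma 1 (Cancellation).** *Let $\mu,\mu'$ be finite measures on $\mathbb R$ with equal mass and finite second moments. Let $\rho\in(0,1)$ and $\theta=\rho^2/(1-\rho^2)$. If $0\le\sigma\le\theta(\mu+\mu')$, then*
$$\mathcal W_2^2(\mu,\mu')\le\frac{1+\rho}{1-\rho}\,\mathcal W_2^2(\mu+\sigma,\mu'+\sigma).$$

*Proof.* Normalize $\mu$ and $\mu'$ to be probability measures. Adding common mass cannot increase $\mathcal W_2$, so we may take $\sigma=\theta(\mu+\mu')$. Place $\mu$ and $\mu'$ on two disjoint copies of $\mathbb R$, and set
$$A=(1+\theta)\mu+\theta\mu',\qquad B=\theta\mu+(1+\theta)\mu'.$$
Lift an optimal plan to a coupling $\pi(dx,dx')=A(dx)k(x,dx')$ of $A$ and $B$. Let $c(x,x')$ be the distance between the real coordinates, so that $w^2:=\int c^2\,d\pi=\mathcal W_2^2(\mu+\sigma,\mu'+\sigma)$.

Let $\alpha$ equal $1$ on the first copy and $\rho^2$ on the second. Then
$$\alpha B=A-\mu,\qquad(1-\alpha)B=\mu',\qquad\alpha^2B=\rho^2A. \tag{17}$$

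Start a Markov chain from $\mu$ and let it jump according to $k$. On arriving at $x'$, it continues with probability $\alpha(x')$ and otherwise stops. Let $N_n$ be the sub-probability law of the departure point of jump $n+1$. Then $N_0=\mu$ and $N_{n+1}=\alpha\cdot(N_nk)$. Induction on partial sums, using (17), gives $\sum_nN_n\le A$.

In particular, the chain stops almost surely. Its final law is at most $(1-\alpha)B=\mu'$ and has mass one, so it equals $\mu'$. If $\Lambda$ is the total length travelled, then $\mathcal W_2^2(\mu,\mu')\le\mathbb E\Lambda^2$.

Define $Mh(x)=\int\alpha(x')h(x')\,k(x,dx')$. By Jensen's inequality and (17), $M$ has norm at most $\rho$ on $L^2(A)$. The mean jump length $\bar c(x)=\int c(x,x')\,k(x,dx')$ has norm at most $w$. So the expected total length from $x$, namely $h=\sum_{j\ge0}M^j\bar c$, has norm at most $w/(1-\rho)$.

Expand $\Lambda^2$, and use the Markov property and $\sum_nN_n\le A$:
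$$\mathbb E\Lambda^2\le\int\big(c^2+2c\,\alpha(x')h(x')\big)\,d\pi\le w^2+2w\rho\,\|h\|_{L^2(A)}\le\frac{1+\rho}{1-\rho}\,w^2 .$$
The middle inequality uses Cauchy–Schwarz and (17). ∎

**Part (i).** We have $\nu_\pm=\mu^f_\pm+\sigma$, where $\sigma(B)=\mathbb E[\min(r_+,r_-)1_{\{f\in B\}}]$. Leaving $\sigma$ in place gives $\mathcal D\le\mathcal U$, as observed in [6]. The hypothesis says that $\min(r_+,r_-)\le\theta|\Delta|$. So $\sigma\le\theta(\mu^f_++\mu^f_-)$, and Lemma 1 applies.

**Part (ii).** Let $\pi$ be an optimal plan between $\mu_+^\eta$ and $\mu_-^\eta$, and fix $x\in[0,1]$. An individual with $\Delta>0$ and score $h$ draws $h'$ from $\pi$ conditioned on $h$. An individual with $\Delta<0$ and score $h'$ draws $h$ from $\pi$ conditioned on $h'$. Both predict $f=(1-x)h+xh'$.

Then $\mu^f_+=\mu^f_-$, so $f$ is fair and unaware, and
$$\mathbb E[\Delta_+(f-\eta)^2]=x^2\,\mathcal U(\eta),\qquad\mathbb E[\Delta_-(f-\eta)^2]=(1-x)^2\,\mathcal U(\eta). \tag{18}$$
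Here $|\Delta|\ge2(1-2q)$ and $\mathcal D(\eta)=4\Phi(0)$. Take $x=1/2$ and apply (i) with $\rho^2=q/(1-q)$:
$$\Phi(1)\le\frac{\mathcal U(\eta)}{4(1-2q)}\le\frac{1+\rho}{1-\rho}\cdot\frac{\Phi(0)}{1-2q}=\frac{\Phi(0)}{1-2\sqrt{q(1-q)}}.$$

**Optimality.** Keep $\rho^2=q/(1-q)$, so that $\theta=q/(1-2q)$. Set $y_{-1}=0$, and $y_i=\rho^{-i}$ for $0\le i\le n$. Let $\mu$ have mass $(1-\rho^2)\rho^{2i}$ at $y_i$ for $0\le i<n$, and mass $\rho^{2n}$ at $y_n$. Let $\mu'$ be the unit mass at $0$. Then
$$\mathcal W_2^2(\mu,\mu')=1+n(1-\rho^2).$$
The measure $(1+\theta)\mu+\theta\mu'$ has mass at least $\rho^{2i}$ at $y_i$, for $0\le i\le n$. Moving this amount from each $y_i$ to $y_{i-1}$ produces $\theta\mu+(1+\theta)\mu'$, at cost $1+n(1-\rho)^2$.

Take two equally likely types. The first has $\tau_+=1-q$ and $\eta\sim\mu$. The second has $\tau_+=q$ and $\eta=0$. Then
$$\mathcal U(\eta)=(1-2q)\big(1+n(1-\rho^2)\big),\qquad4\Phi(0)=\mathcal D(\eta)\le(1-2q)\big(1+n(1-\rho)^2\big).$$
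An unaware predictor is fair exactly when it has the same law in both types. So $\Phi(1)=\mathcal W_2^2(\mu,\mu')/4$. Both constants are approached as $n\to\infty$. ∎

### A.6 Proof of Proposition 2

**Part (i).** Let $X=(N,A)$, where $N$ is uniform on $[0,1]$ and $A$ is an independent uniform sign. Set $\tau_+=(1+dA)/2$ and $\eta=N+\varepsilon A$, with $0<\varepsilon<1/4$. Both admissible contrasts satisfy $|\tau\cdot\xi|=d$ everywhere. Hence $\delta(X)=\delta(\eta)=d$.

For $u\in(2\varepsilon,1-2\varepsilon)$ we have $Q_\pm(u)=u\pm d\varepsilon$. Elsewhere $|Q_+-Q_-|\le2\varepsilon$. Thus $\Phi(0)\le d^2\varepsilon^2+4\varepsilon^3$.

For unaware $f$, let $x=\mathbb E[fA]$. Its group means differ by $2dx$, so $\mathcal I(f)\ge d^2x^2$. Cauchy–Schwarz gives $\mathcal R(f)\ge(\varepsilon-x)^2$. Minimizing over $x$ yields
$$V(\kappa,\infty)\ge\frac{\varepsilon^2\kappa d^2}{1+\kappa d^2}.$$
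By Theorem 1, $\Phi(t)\ge d^2\varepsilon^2/(1-t+td^2)$ for $0<t<1$. Monotonicity extends this to $t=1$, and the claim is trivial at $t=0$. Let $\varepsilon\to0$.

**Part (ii).** Let $d\in(0,1]$ and let $X$ be binary, with $\Delta=d$ and $\Delta=-1$ having probabilities $1/(1+d)$ and $d/(1+d)$. Here $r_\pm=1\pm\Delta/2$. Proposition 3(i) applies with $\rho^2=(2-d)/(2+d)$, and
$$\frac{1+\rho}{1-\rho}\le\frac4{1-\rho^2}\le\frac6d .$$
Taking $x=0$ in (18) gives $\Phi(1)\le\mathcal U(\eta)\le24\,\Phi(0)/d$ for every score. Finally, $\delta(X)\le\mathbb E|\Delta|/2\le d$, and $\delta(X)>0$ by Theorem 2(ii). ∎

### A.7 Proof of Proposition 4

Let $\zeta>0$ be small and let $H=10/\zeta$. The features are a type and an independent uniform $N\in[0,1]$. Set $\tau_+=1/2+\Delta/4$, with the following values.

| Type | Probability | $\Delta$ | $\eta$ |
|---|---|---|---|
| $A_\pm$ | $\zeta^4$ each | $\pm\zeta$ | $H\pm1+\zeta^3N$ |
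| $B_\pm$ | $\zeta^3$ each | $\pm1$ | $\pm1+\zeta^3N$ |
| $O$ | the remainder | $0$ | $4N-2$ |

The groups have equal size. The score is atomless given $\Delta$, so the assumption of [6] holds. Call $A_\pm$ the upper cluster and the other types the lower cluster. Below, $o(1)$ refers to $\zeta\to0$ and is uniform in $\lambda$.

**The FAUST path.** For the cost (2), a pair within a cluster costs at most $9/(1/\lambda+2\zeta)$. A pair across clusters costs at least $\zeta(H-3)^2/(1/\lambda+2\zeta)$, which is larger. Each cluster has equal $\Delta_+$ and $\Delta_-$ mass, so any crossing mass can be re-paired within clusters at lower cost.

Within a cluster the cost is a constant multiple of $(h-h')^2$. The optimal plan therefore matches equal values of $N$. So $f_\lambda$ shifts $A_\pm$ by $\mp x_A$ and $B_\pm$ by $\mp x_B$, where
$$x_A=\frac{2\lambda\zeta}{1+2\lambda\zeta},\qquad x_B=\frac{2\lambda}{1+2\lambda},\qquad\mathcal R(f_\lambda)=2\zeta^4x_A^2+2\zeta^3x_B^2 .$$
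Fair unaware predictors have $\mathcal U=0$, so $\Phi(1)\ge\mathcal R(f_\lambda)$ for all $\lambda$. The choice $x_A=x_B=1$ is fair. Hence $\Phi(1)=2\zeta^3+2\zeta^4$.

**The true disparity.** Each cluster has the same mass in both groups, and the clusters are separated. The monotone coupling thus splits $\mathcal D$ into $\mathcal D_{\rm up}+\mathcal D_{\rm low}$.

Without the term $\zeta^3N$, the upper cluster requires moving mass $\zeta^5$ over distance $2(1-x_A)$. That term changes $\mathcal W_2$ by $O(\zeta^5)$, so
$$\mathcal D_{\rm up}=4\zeta^5\big((1-x_A)^2+o(1)\big).$$

For $\eta$, the lower cluster lies in $[-2,2]$. There the two c.d.f.s differ by at most $\zeta^3$, and both have slope at least $1/8$ because of type $O$. Their quantiles differ by at most $8\zeta^3$, so $\mathcal D_{\rm low}(\eta)\le64\zeta^6$. Therefore $\mathcal D(\eta)=4\zeta^5(1+o(1))$.

**Conclusion.** The predictor with $x_A=1$ and $x_B=0$ has disparity at most $64\zeta^6$ and risk $2\zeta^4$. This proves the first claim for small $\zeta$.

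If $\mathcal D(f_\lambda)\le(1-\varepsilon)\mathcal D(\eta)$, then $(1-x_A)^2\le1-\varepsilon+o(1)$. For small $\zeta$ this forces $x_A\ge\varepsilon/4$, and hence $2\lambda\ge\varepsilon/(4\zeta)$. So $x_B=1-o(1)$ and $\mathcal R(f_\lambda)\ge(1-o(1))\Phi(1)$, which proves the second claim. ∎
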